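# CUT TREES FROM AN APPROXIMATE MINIMUM CUT ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a connected, undirected, capacitated $n$ node graph is known only to an oracle. Given two nodes, the oracle returns a cut between them whose capacity is at most $\alpha$ times the minimum, together with that capacity. Gusfield showed that for $\alpha=1$ an exact cut tree can be inferred from $n-1$ calls. We determine, to within a factor $O(\log^{2/3}n)$, how good a cut tree can be inferred for each fixed $\alpha>1$. Every method, even a randomized one that asks about every pair of nodes, loses a factor $\Omega(n^{1/3})$ on some graph. A deterministic polynomial time method that makes at most $3(n-1)$ calls loses only $O(n^{1/3}\log^{2/3}n)$. The same calls give all the flow values to within a factor $\alpha^2$. For hypergraphs and symmetric submodular functions the corresponding exponent is $1/2$ instead of $1/3$.

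**Key words.** network flow, Gomory–Hu tree, approximate minimum cut, oracle

**AMS subject classifications.** 90B10, 90C35, 68Q25, 05C40

## 1. Introduction

Gomory and Hu [GH] proved that every undirected capacitated graph $G$ has a *cut tree*: a tree on the nodes of $G$ whose edges define $n-1$ cuts, among which there is a minimum cut for each pair of nodes. Their method computes minimum cuts in contracted copies of $G$. Gusfield [GU] showed that contraction can be dropped. Arbitrary minimum cuts of $G$ itself can be uncrossed without looking at a single edge, so the tree can be inferred from $n-1$ calls to an oracle for minimum cuts. (See [DRW] for a recent account of this uncrossing.) In this paper we ask how much of a cut tree is determined by the answers when they are only approximately minimum.

Throughout, $G$ is connected and has node set $V$, with $n=|V|\ge2$. A cut is named by either of its sides. Its capacity is $c(X)$, and $f(s,t)$ is the maximum flow value between $s$ and $t$. Given $s$ and $t$, an *$\alpha$-oracle* returns any cut $C$ separating them with $c(C)\le\alpha f(s,t)$, and the exact number $c(C)$. Our algorithms know $V$, $\alpha$, and the answers, and nothing else.

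The *distortion* of a tree on $V$ is the least $\rho$ such that, for every pair $(s,t)$, some edge on the path from $s$ to $t$ defines a cut of capacity at most $\rho f(s,t)$. A *$\rho$-cut tree* also tells us which edge to use. It is a tree on $V$ with labeled edges such that

1. the label of each edge is at least the capacity of the cut that the edge defines, and
2. for every pair $(s,t)$, the smallest label on the path from $s$ to $t$ is at most $\rho f(s,t)$.

The difficulty of using approximate cuts in the Gomory–Hu method is well known [P]. The work closest to ours is that of Abboud, Krauthgamer, and Trabelsi [AKT]. They give an example in which one approximate cut ruins that method. They also give a randomized method that makes $n\,\mathrm{polylog}\,n$ calls to an approximate oracle for $G$ and finds an approximate *equivalent flow tree*, which represents the flow values but not the cuts. They leave open whether a cut tree can be obtained in the same way. Li and Panigrahi [LP] later found $(1+\varepsilon)$-approximate cut trees by computing exact flows in modified graphs. Li, Nanongkai, Panigrahi, and Saranurak [LNPS] replaced the exact flows by *fair cuts*, a stronger kind of approximate cut that can be uncrossed. Exact cut trees can now be found in almost linear time [ALPS]. These last three methods all work on the edges of $G$. We know of no earlier lower bound for cut trees that applies to every method using only an approximate oracle, and of no upper bound better than the easy $O(\alpha n)$ noted in §5.

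We show that for each fixed $\alpha>1$ the best distortion that can be guaranteed lies between $\Omega(n^{1/3})$ and $O(n^{1/3}\log^{2/3}n)$. In §2 we give a short deterministic algorithm that makes at most $3(n-1)$ calls and finds, for every pair of nodes, a cut within a factor $\alpha^2$ of the minimum. These cuts may cross. In §3 we show that for $0<\varepsilon\le1$ the answers of a $(1+\varepsilon)$-oracle can force distortion $1+\Omega(\varepsilon n^{1/3})$, however many calls are made. Hence the oracle result of [AKT] cannot be extended to cut trees. In §4, the main part of the paper, we turn any family that contains an approximate minimum cut for every pair into a tree, and for fixed $\alpha$ we nearly meet this bound. In §5 we show that for hypergraphs and symmetric submodular functions the answer lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$.

## 2. Equivalent flow trees from a linear number of calls

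For a family $\mathcal C$ of cuts, let $\mu(x,y)$ be the least capacity of a member of $\mathcal C$ that separates $x$ and $y$, or $\infty$ if there is none. Clearly $\mu\ge f$. A cut that separates $x$ from $z$ separates $y$ from one of them, so for distinct nodes

$$f(x,z)\ge\min[f(x,y),f(y,z)],\qquad \mu(x,z)\ge\min[\mu(x,y),\mu(y,z)].\tag{1}$$

The following algorithm inserts the nodes one at a time, as Algorithm EQ of [GU] does, but it may ask about a node more than once. The function $\mu$ always refers to the current $\mathcal C$.

**ALGORITHM AEQ.** The nodes are $1,\dots,n$. Fix $\delta>0$ and put $\sigma=\alpha^\delta$.

1. Set $\mathcal C=\emptyset$. For $s$ from 2 to $n$ do steps 2 and 3.
2. Choose $t<s$ with $\mu(s,t)$ largest. Call the oracle on $(s,t)$, and add its answer $C$ to $\mathcal C$.
3. If some $x<s$ still has $\mu(s,x)>\sigma c(C)$, return to step 2 with the same $s$.

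### 2.1. Correctness of Algorithm AEQ

**THEOREM 1.** *Let $\alpha>1$ and $\kappa=\alpha^{1+\delta}$. Algorithm* AEQ *makes at most $(2+1/\delta)(n-1)$ calls to an $\alpha$-oracle, and at the end $\mu(x,y)\le\kappa f(x,y)$ for every pair $(x,y)$.*

*Proof.* Values of $\mu$ never increase. Suppose that $\mu\le\kappa f$ on $\{1,\dots,s-1\}$, and that iteration $s$ ends after the call $(s,t)$ with answer $C$. By step 3,

$$\mu_s:=\max_{x<s}\mu(s,x)\le\sigma c(C)\le\kappa f(s,t).\tag{2}$$

This settles every $x<s$ with $f(s,x)\ge f(s,t)$. For any other $x<s$, (1) gives $f(s,x)\ge f(t,x)$. Just before the call we had $\mu(s,t)\ge\mu(s,x)$, so by (1),

$$\mu(s,x)\le\mu(t,x)\le\kappa f(t,x)\le\kappa f(s,x).$$

It remains to count the calls. Let $U$ consist of node 1 and the nodes whose iterations have ended. For $\theta>0$, the relations $f>\theta$ and $\mu>\theta$ divide $U$ into equivalence classes, by (1). Let $k_f(\theta)\ge k_\mu(\theta)$ be the numbers of classes, and put

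$$\Phi=\int_0^\infty\bigl(k_f(\theta)-k_\mu(\theta)\bigr)\frac{d\theta}{\theta}\ \ge 0.$$

Initially $\Phi=0$, and adding a cut to $\mathcal C$ cannot increase $\Phi$. When $s$ joins $U$, the count $k_f(\theta)$ grows by one exactly for $\theta\ge\max_{x<s}f(s,x)$, and $k_\mu(\theta)$ grows by one exactly for $\theta\ge\mu_s$. By (2), $\Phi$ grows by at most $\ln\kappa$.

Now suppose that a node $x$ causes a return to step 2 after the call $(s,t)$ with answer $C$. Then $C$ does not separate $s$ from $x$, so it separates $t$ from $x$. Before the call we had $\mu(t,x)\ge\mu(s,x)>\sigma c(C)$, and after it $\mu(t,x)\le c(C)$. Hence $k_\mu(\theta)$ has grown for every $\theta$ between $c(C)$ and $\sigma c(C)$, and $\Phi$ has fallen by at least $\ln\sigma$. So there are at most $(n-1)\ln\kappa/\ln\sigma=(1+1/\delta)(n-1)$ returns in all. □

With $\delta=1$ we get the factor $\alpha^2$ from at most $3(n-1)$ calls. By (1), in a maximum spanning tree for the weights $\mu$, the smallest weight on the path from $x$ to $y$ is $\mu(x,y)$, as in [GH]. That tree is therefore an approximate equivalent flow tree.

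## 3. A lower bound for cut trees

Two cuts *cross* if they divide $V$ into four nonempty quadrants. The only property of a tree used in this section is that no two of its cuts cross.

**THEOREM 2.** *Let $0<\varepsilon\le1$, let $k\ge5$ be odd, and let $n\ge k+(k-1)\binom k2$. There is a family of graphs on the same $n$ nodes, and one table of answers to all possible calls, such that*

1. *the table is a correct $(1+\varepsilon)$-oracle for every graph of the family, and*
2. *every tree on these nodes has average distortion at least $1+\varepsilon(k-2)/16$ over the family.*

*Proof.* First let $n=k+(k-1)\binom k2$. The graph $G_0$ has *terminals* $1,\dots,k$. Each unordered pair $\{i,l\}$ of terminals is joined by a path of unit capacity edges with $k-1$ *inner nodes* $x_{il}^1,\dots,x_{il}^{k-1}$. Call this set of inner nodes $R_{il}$, and put

$$A_i=\{i\}\cup\bigcup_{l\ne i}R_{il}.$$

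In $G_0$ every flow value is at least 2, the flow value between two terminals is $k-1$, and $c(A_i)=k-1$.

For each unordered pair $\{i,j\}$, form $G_{ij}$ by adding the following edges to $G_0$, merging any parallel edges.

(a) For each $l\notin\{i,j\}$, join $i$ to every node of $R_{il}$, and $j$ to every node of $R_{jl}$, with capacity $\varepsilon/2$.

(b) Inside each set $R_{lm}$ not used in (a), add a perfect matching with capacities $\varepsilon/2$.

(c) Join $i$ to $j$ with capacity $\varepsilon(k-1)$.

In $G_{ij}$ every inner node $x$ has $c(\{x\})=2+\varepsilon/2$. For $l\notin\{i,j\}$, the added edges that leave $A_l$ are the $2(k-1)$ edges from $i$ to $R_{il}$ and from $j$ to $R_{jl}$. The only added edge that leaves $A_i$ or $A_j$ is the one in (c). Hence $c(A_l)=(1+\varepsilon)(k-1)$ for every $l$, whatever $\{i,j\}$ is.

The table answers a call involving an inner node $x$ with the cut $\{x\}$, and a call on terminals $l<m$ with $A_l$. Adding edges cannot lower a flow value, so the first claim holds.

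Consider a cut that separates $i$ from $j$. For $l\notin\{i,j\}$, say that the cut *misplaces* a node of $R_{il}$ if it puts that node with $j$, and a node of $R_{jl}$ if it puts that node with $i$. If it misplaces $M$ nodes, its capacity in $G_{ij}$ is at least $(1+\varepsilon)(k-1)+\varepsilon M/2$. On the other hand, $f(i,j)\le c(A_i)=(1+\varepsilon)(k-1)$.

Fix a tree $T$. Among the cuts of $T$ that separate $i$ from $j$, let $X_{ij}$ have least capacity in $G_{ij}$, and let it misplace $M_{ij}$ nodes. The distortion of $T$ for $G_{ij}$ is at least

$$1+\frac{\varepsilon M_{ij}}{2(1+\varepsilon)(k-1)}.\tag{3}$$

Choose two disjoint pairs $\{i,j\}$ and $\{l,m\}$ and an index $p$, and consider the nodes

$$x_{il}^p,\quad x_{im}^p,\quad x_{jl}^p,\quad x_{jm}^p.$$

If neither $X_{ij}$ nor $X_{lm}$ misplaced any of them, they would lie in four different quadrants of these two cuts. This is impossible, so each choice yields a cut together with a node that it misplaces. There are $\frac12\binom k2\binom{k-2}2(k-1)$ choices. A given cut $X_{ij}$ and node $x_{il}^p$ arise from at most $k-3$ of them, since only $m$ remains to be chosen. Hence the average of the $M_{ij}$ is at least $(k-1)(k-2)/4$. Substituting this in (3), and using $\varepsilon\le1$, proves the second claim.

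For larger $n$, attach each extra node to terminal 1 by a unit edge, put it in $A_1$, and answer calls involving it by cutting it off alone. The argument is unchanged. □

**COROLLARY 1.** *Fix $\alpha>1$. For every randomized algorithm that outputs a tree on $V$ using only an $\alpha$-oracle, and every $n$, there are an $n$ node graph and an $\alpha$-oracle for which the expected distortion is $\Omega(n^{1/3})$.*

*Proof.* We may assume that $n$ is large. Take $\varepsilon=\min[1,\alpha-1]$ and $k$ as large as possible. The output has the same distribution for all graphs of the family. □

## 4. An algorithm for the cut tree

In this section $\mathcal C$ is any family of cuts of $G$, given with their capacities, such that $\mu\le\alpha f$. Logarithms are to base 2. We will prove the following.

**THEOREM 3.** *From such a family $\mathcal C$, and without access to $G$, a $\rho$-cut tree with $\rho=O(\alpha^{3/2}n^{1/3}\log^{2/3}n)$ can be computed deterministically in polynomial time.*

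Taking $\mathcal C$ from Theorem 1, and applying Theorem 3 with $\alpha^2$ in place of $\alpha$, gives the counterpart of Corollary 1.

**COROLLARY 2.** *For fixed $\alpha>1$, an $O(n^{1/3}\log^{2/3}n)$-cut tree can be computed deterministically in polynomial time with at most $3(n-1)$ calls to an $\alpha$-oracle.*

We cannot measure the capacity of a new cut, so we bound it as follows.

**LEMMA 1.** *Let $Z\subseteq Q\subseteq V$. Suppose that every node of $Z$ is separated from every node of $Q-Z$ by some cut of a family $\mathcal D$. Then $c(Z)\le c(Q)+\sum_{C\in\mathcal D}c(C)$. In particular, $c(Q\cap C)\le c(Q)+c(C)$.*

*Proof.* An edge that leaves $Z$ either leaves $Q$ or crosses a cut of $\mathcal D$. □

### 4.1. A laminar family is enough

A family of sets is *laminar* if any two of them are nested or disjoint. The next lemma uses the standard device for removing extra vertices from a tree.

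**LEMMA 2.** *Suppose we are given a laminar family $\mathcal L$ of nonempty subsets of $V$, a number $B$, and for each pair $(s,t)$ a set $Z_{st}\in\mathcal L$ that separates $s$ from $t$ and has $c(Z_{st})\le B\mu(s,t)$. Then an $\alpha B$-cut tree can be computed in polynomial time.*

*Proof.* Add $V$ and the singletons to $\mathcal L$. Make a tree with one vertex for each set, joining each $Z\ne V$ to the smallest set that properly contains it, and identify $\{x\}$ with $x$. Label the edge above $Z$ by the least $B\mu(s,t)$ with $Z_{st}=Z$, or by $\infty$ if there is no such pair. Both conditions for an $\alpha B$-cut tree now hold, but the tree has vertices outside $V$.

Take such a vertex $z$, and merge it into a neighbor along an incident edge of largest label. The remaining edges divide $V$ as before. A path between nodes of $V$ that used the lost edge also used a second edge at $z$, whose label is no larger. So the smallest label on the path is unchanged. Repeat until only $V$ is left. □

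### 4.2. Splitting a small set

We first show how to split a set $Y\subseteq V$ with a loss of about $\sqrt{|Y|}$. The result is a binary tree of cuts, like the ancestor tree of Cheng and Hu [CH]. The cuts are chosen by price per node, as in greedy set covering [C], but the number of nodes credited to a cut is capped. The square root is related to the bound of [KLRS] on the average number of coordinates needed to identify a member of a family of binary vectors.

In our application $c(Y)$ may be much larger than the flow values of some nodes in $Y$. For each known cut we will be able to bound the capacity of only one of its two sides within $Y$. So let $\mathcal J$ be a family of cuts, each with a specified side $J\subseteq V$. Put

$$b=\Bigl\lceil\sqrt{|Y|/\log(2|Y|)}\Bigr\rceil .$$

**DEFINITION.** For nonempty $X\subseteq Y$, let $a(X)$ be the least $c(J)$ with $J\in\mathcal J$ and $X\subseteq J$. Say that $J$ *splits* $X$ if $X\cap J$ and $X-J$ are both nonempty. The *gain* of such a $J$ is

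$$g(J,X)=\begin{cases}\min[\,b,\ |X\cap J|\,]&\text{if }a(X)>2c(J),\\ \min[\,b,\ |X\cap J|,\ |X-J|\,]&\text{if }a(X)\le2c(J).\end{cases}$$

The *price* $\theta(X)$ is the least $c(J)/g(J,X)$ over all $J\in\mathcal J$ that split $X$. A minimum over no sets is $\infty$.

**ALGORITHM SPLIT.** Start with $X=Y$. If $\theta(X)<\infty$, choose a $J$ that attains $\theta(X)$, and continue recursively with $X\cap J$ and with $X-J$. The output is the binary tree $\mathcal T(Y)$ of all the sets that arise.

Along a downward path of $\mathcal T(Y)$, the value $a(X)$ does not increase. Hence gains do not increase, and prices do not decrease.

**LEMMA 3.** *Let $X_0\supset X_1\supset\dots\supset X_r$ be a downward path with $\theta(X_i)\le\theta$ for all $i<r$. The $r$ cuts used on the path have total capacity at most $3\theta|X_0|$.*

*Proof.* The cut $J$ used at $X_i$ has $c(J)\le\theta\,g(J,X_i)$. If $X_{i+1}=X_i-J$, or if $a(X_i)\le2c(J)$, then $g(J,X_i)\le|X_i-X_{i+1}|$. These steps contribute at most $\theta|X_0|$ in all.

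In each remaining step, $a(X_{i+1})\le c(J)<a(X_i)/2$. So each such step costs less than half as much as the previous one, and the first costs at most $\theta|X_0|$. These steps contribute at most $2\theta|X_0|$. □

Let $H_b=1+\frac12+\dots+\frac1b$, and put

$$D(Y)=3|Y|/b+1+b(H_b+6)=O\Bigl(\sqrt{|Y|\log(2|Y|)}\Bigr).$$

**LEMMA 4.** *Let $J\in\mathcal J$, $s\in Y\cap J$, and $t\in V-J$. We can find a set $Z$ of $\mathcal T(Y)$ that separates $s$ from $t$, and a $J'\in\mathcal J$ with $c(J')\le2c(J)$, such that*

$$c(Z)\le c(Y\cap J')+D(Y)\,c(J).$$

*Proof.* Put $v=c(J)$. We will express $Z$ as the intersection of $Y\cap J'$ with sides of cuts of total capacity at most $D(Y)v$.

Follow $s$ down the tree to the first set $X$ with $\theta(X)>v/b$. It exists because leaves have infinite price. By Lemma 3, $X$ is the intersection of $Y$ with sides of cuts of total capacity at most $3|Y|v/b$. If $a(X)\le2v$ and $t\notin X$, take $Z=X$ and let $J'$ attain $a(X)$.

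Otherwise $a(X)>2v$ or $t\in X$. In either case $X\not\subseteq J$, so $J$ splits $X$. Since $\theta(X)>v/b$, we have $g(J,X)<b$.

*Case 1.* $|X\cap J|<b$. Put $Q=X\cap J$, $q=s$, and $J'=J$.

*Case 2.* $|X\cap J|\ge b$. Then $a(X)\le2v$ and $|X-J|<b$, and hence $t\in X$. Put $Q=X-J$ and $q=t$, and let $J'$ attain $a(X)$.

In both cases $|Q|<b$, $Q\subseteq Y\cap J'$, and $q$ is the only one of $s,t$ in $Q$. Passing from $X$ to $Q$ takes one more cut, of capacity $v$.

Now follow $q$ down from $X$ to the first set $Z\subseteq Q$. Every earlier set $W$ on this path contains $q$ and a node of $X-Q$, so it is split by $J$. Thus the path does reach such a $Z$, and $\theta(W)\le v/g(J,W)\le v$. The set $Z$ is the intersection of $Q$ with the sides taken along the path, and a step that discards no node of $Q$ can be left out of this intersection.

As long as $|W\cap Q|\le|W-Q|$, we have $g(J,W)\ge|W\cap Q|$. The cut used at $W$ then has capacity at most $b\,\theta(W)\le bv/|W\cap Q|$. The steps that discard nodes of $Q$ have distinct values of $|W\cap Q|$, so in this stretch they cost at most $bvH_b$.

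If we reach a set $W$ with $|W\cap Q|>|W-Q|$, then $|W|<2b$. By Lemma 3 the whole remaining path costs at most $6bv$. The total is at most $D(Y)v$. □

### 4.3. Cutting the graph into small sets

Algorithm SPLIT is good enough for sets of about $n^{2/3}$ nodes. Put

$$\tau=\bigl\lceil(n/\log n)^{2/3}\bigr\rceil,\qquad K=\bigl\lceil4\sqrt{\alpha\tau}\,\bigr\rceil,\qquad\gamma=6n/\tau.$$

Call a set *large* if it has more than $2\tau$ nodes, and *small* otherwise.

Let $h_0$ be the least capacity in $\mathcal C$, and put $h_i=2^ih_0$ and $w_i=Kh_i/\tau$. Let $I$ be the first index for which $h_I$ exceeds $\tau$ times the largest capacity in $\mathcal C$.

For each scale $i\le I$ we build a partition $\mathcal P_i$ of $V$, using cuts of capacity at most $h_i$. The partitions will be applied in increasing order of $i$, but they are built in decreasing order. In this way a cut that would be badly fragmented at scale $i+1$ can be recognized in advance and used at scale $i$.

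**DEFINITION.** Suppose that $\mathcal P_{i+1}$ is known. A node $x$ is *exposed* at scale $i$ if $\mu(x,y)>w_i$ for some $y$ in another part of $\mathcal P_{i+1}$. For $Q\subseteq V$, let $N_i(Q)$ be the number of parts of $\mathcal P_{i+1}$ that contain an exposed node of $Q$, and put

$$\phi_i(Q)=w_i|Q|+h_{i+1}N_i(Q).$$

Note that $\phi_i$ is monotone, that $\phi_i(\emptyset)=0$, and that $\phi_i$ can be computed without $G$.

**ALGORITHM SCALES.**

1. Set $\mathcal P_{I+1}=\{V\}$. For $i$ from $I$ down to 0 do steps 2 and 3.
2. Set $\mathcal P_i=\{V\}$.
3. While there are a large part $X$ of $\mathcal P_i$ and a cut $C\in\mathcal C$ with $c(C)\le h_i$ such that both $\phi_i(X\cap C)$ and $\phi_i(X-C)$ exceed $Kc(C)$, replace $X$ by $X\cap C$ and $X-C$.

Let $\mathcal A_i$ be the list of cuts used at scale $i$, with repetitions, and let $S_i$ be their total capacity. Thus $S_{I+1}=0$. Any two parts of $\mathcal P_i$ lie on opposite sides of some cut of $\mathcal A_i$.

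The next lemma explains the definition of $\phi_i$.

**LEMMA 5.** *For every $Q\subseteq V$ and every part $P$ of $\mathcal P_{i+1}$, we have $c(Q\cap P)\le c(Q)+\phi_i(Q)$.*

*Proof.* Repeatedly choose a cut of $\mathcal C$ of capacity at most $w_i$ that separates two nodes of $Q$ not separated by the cuts chosen so far. This stops after at most $|Q|$ choices. The chosen cuts then separate every pair in $Q$ with $\mu\le w_i$.

If $x\in Q\cap P$ and $y\in Q-P$ are still not separated, then $y$ is exposed. For each part $P'\ne P$ that contains an exposed node of $Q$, add one cut of $\mathcal A_{i+1}$ that separates $P'$ from $P$. These are at most $N_i(Q)$ cuts, each of capacity at most $h_{i+1}$. Now apply Lemma 1. □

The following lemma is the one place where we use the fact that an edge has only two ends.

**LEMMA 6.** *For every $i$, $S_i\le\gamma h_i$.*

*Proof.* We use downward induction on $i$. At most $n/(2\tau)$ splits at scale $i$ produce two large sets, because the minimal large sets that arise are disjoint. Each of these splits costs at most $h_i$.

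Any other split, by a cut $C$, produces a small set $L$ with $c(C)<\phi_i(L)/K$. This $L$ is never split again, so it is a part of the final $\mathcal P_i$, and it is charged only once. Writing $N=\sum_{L\in\mathcal P_i}N_i(L)$, we get

$$S_i\le\frac{nh_i}{2\tau}+\frac{w_in+2h_iN}{K}=\frac{\gamma h_i}4+\frac{2h_iN}{K}.\tag{4}$$

Now $N$ is the number of sets $L\cap P$, with $L\in\mathcal P_i$ and $P\in\mathcal P_{i+1}$, that contain an exposed node. Such a set separates some pair $(x,y)$ with $\mu(x,y)>w_i$, so its capacity is at least $f(x,y)>w_i/\alpha$.

The sets $L\cap P$ are disjoint, so an edge of $G$ leaves at most two of them. An edge that leaves one of them crosses a cut of $\mathcal A_i$ or of $\mathcal A_{i+1}$. Hence $Nw_i/\alpha\le2(S_i+S_{i+1})$, and

$$\frac{2h_iN}K\le\frac{4\alpha\tau}{K^2}(S_i+S_{i+1})\le\frac{S_i}4+\frac{\gamma h_i}2,$$

where we used $S_{i+1}\le2\gamma h_i$. Together with (4), this gives $\frac34S_i\le\frac34\gamma h_i$. □

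### 4.4. Putting the pieces together

We now apply the partitions in increasing order. Put $\mathcal Q_0=\mathcal P_0$. For $i<I$, form $\mathcal Q_{i+1}$ from $\mathcal Q_i$ by keeping every small part and replacing every large part by its nonempty intersections with the parts of $\mathcal P_{i+1}$. These partitions have two properties.

**(A)** *Every part $X$ of $\mathcal Q_i$ has $c(X)\le2\gamma h_i$.*

Indeed, an edge leaving $X$ crosses a cut of one of $\mathcal A_0,\dots,\mathcal A_i$, and $S_0+\dots+S_i\le2\gamma h_i$ by Lemma 6.

**(B)** *Let $X$ be a large part of $\mathcal Q_i$, and let $C\in\mathcal C$ have $c(C)\le h_i$. Then the smaller set $Q$ among $X\cap C$ and $X-C$ satisfies*

$$\phi_i(Q)\le Kc(C)\qquad\text{and}\qquad|Q|\le\tau c(C)/h_i\le\tau.$$

To see this, note that $X$ lies in a large part of $\mathcal P_i$. Step 3 of SCALES has stopped and $\phi_i$ is monotone, so one of the two sets has $\phi_i\le Kc(C)$. That set has at most $Kc(C)/w_i=\tau c(C)/h_i$ nodes. Since $|X|>2\tau$, it is the smaller one.

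For $i=I$, property (B) gives $|Q|<1$ for every $C\in\mathcal C$, so no cut of $\mathcal C$ splits a large part of $\mathcal Q_I$. But $\mathcal C$ separates every pair of nodes. Hence all parts of $\mathcal Q_I$ are small. We call them *blocks*.

**DEFINITION.** Let $Y$ be a block and let $C\in\mathcal C$. Let $j$ be the first index with $h_j\ge c(C)$, so that $h_j<2c(C)$. Let $X$ be the part of $\mathcal Q_j$ that contains $Y$. Then $C^Y$ is whichever of $C$ and $V-C$ has fewer nodes in $X$; in a tie it is $C$.

**LEMMA 7.** *Put $B_1=4\gamma+1+K(1+\log\tau)$. For every block $Y$ and every $C\in\mathcal C$, we have $c(Y\cap C^Y)\le B_1c(C)$.*

*Proof.* Put $v=c(C)$, and let $j$ be as in the definition. We may assume that $Y\cap C^Y$ is nonempty. For $i\ge j$, let $X_i$ be the part of $\mathcal Q_i$ that contains $Y$, and put $Q_i=X_i\cap C^Y$. By (A),

$$c(Q_j)\le2\gamma h_j+v\le(4\gamma+1)v.$$

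Suppose that $X_i$ is large, where $i\ge j$. Then $X_j$ is large as well, and (B) at scale $j$ gives $|Q_i|\le|Q_j|\le\tau$. So $Q_i$ is the smaller side of $C$ in $X_i$. By (B) at scale $i$,

$$\phi_i(Q_i)\le Kv\qquad\text{and}\qquad1\le|Q_i|\le\tau v/h_i.$$

The second statement gives $h_i\le\tau h_j$, that is, $i\le j+\log\tau$. Since $Q_{i+1}$ is the intersection of $Q_i$ with a part of $\mathcal P_{i+1}$, the first statement and Lemma 5 give $c(Q_{i+1})\le c(Q_i)+Kv$.

Thus after at most $1+\log\tau$ steps, each adding at most $Kv$, we reach a small $X_i$. That set is $Y$. □

*Proof of Theorem 3.* Run SPLIT on each block $Y$ with $\mathcal J=\{C^Y:C\in\mathcal C\}$. Let $\mathcal L$ consist of the parts of $\mathcal Q_0,\dots,\mathcal Q_I$ and the sets of all the trees $\mathcal T(Y)$. This family is laminar. Put $B=2B_1+\max_Y D(Y)$.

Given a pair $(s,t)$, take a cut $C\in\mathcal C$ that separates it and has capacity $v=\mu(s,t)$. Let $j$ be the first index with $h_j\ge v$. If $s$ and $t$ lie in different parts of $\mathcal Q_j$, let $Z_{st}$ be the part that contains $s$. By (A), $c(Z_{st})\le4\gamma v\le Bv$.

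Otherwise $s$ and $t$ lie in one part $X$ of $\mathcal Q_j$. The side $C^Y$ is the same for all blocks $Y\subseteq X$, and it contains exactly one of the two nodes, say $s$. Let $Y$ be the block of $s$, and apply Lemma 4 with $J=C^Y$. (That lemma does not require $t\in Y$.) With Lemma 7 applied to $J'$, we obtain a set $Z_{st}\in\mathcal L$ that separates $s$ from $t$ and has

$$c(Z_{st})\le B_1c(J')+D(Y)v\le Bv.$$

Lemma 2 now gives an $\alpha B$-cut tree. Blocks have at most $2\tau$ nodes, so

$$B=O\bigl(n/\tau+\sqrt{\alpha\tau}\,\log(2\tau)\bigr)=O\bigl(\sqrt\alpha\;n^{1/3}\log^{2/3}n\bigr).$$

The number of scales is logarithmic in $n$ and in the ratio of the largest to the smallest capacity in $\mathcal C$. Each scale, and each run of SPLIT, makes fewer than $n$ splits. Every choice depends only on the sets in $\mathcal C$ and their capacities. So the time is polynomial in the length of the input. □

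### 4.5. The method in brief

Collect cuts with AEQ; no further calls are made. Run SCALES from the heaviest scale to the lightest. Apply the resulting partitions from the lightest to the heaviest, setting a part aside as soon as it is small. Run SPLIT inside each small part. Finally, turn the laminar family into a tree on $V$ as in Lemma 2.

## 5. Additional comments and extensions

(1) Exact cuts are uncrossed using only the symmetry and submodularity of $c$. These properties are not enough for the exponent $1/3$.

**THEOREM 4.** (i) *Let $c$ be a symmetric submodular function on the subsets of $V$, zero on $\emptyset$ and positive on nonempty proper subsets. For fixed $\alpha>1$, an $O(\sqrt{n\log n})$-cut tree for $c$ can be computed with at most $3(n-1)$ calls to an $\alpha$-oracle.*

(ii) *Let $0<\varepsilon\le1$, $k\ge4$, and $n\ge k(k+1)/2$. Then both conclusions of Theorem 2 hold for a family of capacitated hypergraphs on $n$ nodes. Hence for fixed $\alpha>1$, distortion $\Omega(\sqrt n)$ is unavoidable on hypergraphs.*

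*Proof.* (i) Theorem 1 and Lemmas 2 and 3 use no property special to graphs. Lemma 4 uses only symmetry and $c(X\cap X')\le c(X)+c(X')$, which follows from submodularity and nonnegativity. Take $\mathcal C$ from Theorem 1 with $\delta=1$, and run SPLIT with $Y=V$ and $\mathcal J=\mathcal C$. Lemma 4 supplies the sets required by Lemma 2, with $B=2+D(V)$.

(ii) The capacity of a cut in a hypergraph is the total capacity of the hyperedges that meet both sides. In the proof of Theorem 2, let each $R_{il}$ be a single node, and replace $G_0$ by one hyperedge of capacity 1 containing all terminals and inner nodes. Keep the edges (a), omit (b), and give the edge (c) capacity $\varepsilon$.

Every $A_l$ now has capacity $1+\varepsilon$, and every cut has capacity at least 1. Any two nodes are separated by some $A_l$, which the table returns. A cut that separates $i$ from $j$ and misplaces $M$ nodes has capacity $1+\varepsilon+\varepsilon M/2$. The same count, with only one index $p$, shows that the average of the $M_{ij}$ is at least $(k-2)/4$. So the average distortion is at least $1+\varepsilon(k-2)/16$. Extra nodes are handled as before. □

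(2) If $\mu\le\alpha f$, a maximum spanning tree for $\mu$ has distortion at most $\alpha(n-1)$. Indeed, every pair separated by a tree edge of weight $v$ has $\mu\le v$. So at most $n-1$ known cuts, each of capacity at most $v$, separate all these pairs, and Lemma 1 applies. This is the easy bound mentioned in §1.

(3) The lower bound depends on the oracle being asked only about $G$ itself. If contraction is allowed, we can contract both sides of any cut and read off its exact capacity. The capacities of the one and two node sets then determine $G$, and hence an exact cut tree, whatever $\alpha$ is.

(4) Two questions remain. We do not know whether the factor $\log^{2/3}n$ is needed. Also, our bounds nearly match only for fixed $\alpha$. When $\alpha=1+\varepsilon$ and $\varepsilon$ tends to zero with $n$, Theorem 2 shows that bounded distortion requires $\varepsilon=O(n^{-1/3})$. We do not know whether this much accuracy suffices.

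## 6. Conclusion

With an exact oracle, flow values and a cut tree are obtained from the same number of calls. With an oracle of fixed accuracy $\alpha>1$, the two problems separate. A linear number of calls still gives every flow value, and a cut for every pair, to within a constant factor. Arranging cuts in a tree, however, costs a factor of $n^{1/3}$ in the worst case for graphs and $n^{1/2}$ for hypergraphs, up to logarithmic factors, and further calls cannot lower these exponents.
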